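# EXPONENTIAL LOWER BOUNDS FOR PARTLY COMPLEMENTARY PIVOTING

Claude

*Autonomous unpublished manuscript*

Complementary pivoting keeps every complementarity condition but one. We show that, in the worst case, nothing is gained by giving up a large fraction of them. For every $\theta<1$ there are non-degenerate $m\times n$ bimatrix games, with $m\le n=O(m)$, in which every polygonal path in the best-response polytope that leads from the origin to a Nash equilibrium, and never misses more than $\theta m$ labels, has $2^{\Omega(m)}$ segments. The range of $\theta$ is best possible, since no extreme point misses more than $m$ labels and unrestricted edge paths of quasi-polynomial length always exist.

For square games, and for the system $Mz-w=e$; $z\ge0$; $w\ge0$; $z^Tw=0$ with $M>0$, the corresponding bound is proved for $\theta<1/3$. In the same ranges it is PSPACE-complete to find an equilibrium point that such a path can reach.

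## A. Introduction

This paper gives lower bounds for pivoting schemes that keep only part of the complementarity conditions. Lemke [11] solved systems

$$Mz-w=q;\qquad z\ge0;\qquad w\ge0;\qquad z^Tw=0 \tag{1}$$

by following a path on which only one product $z_sw_s$ may be positive. For a bimatrix game this is the Lemke–Howson path [12], on which one label is missing. Such a path offers no choices, and it may be exponentially long. Yet by the theorem of Kalai and Kleitman [9] the same polyhedron contains an edge path of quasi-polynomial length to the same point. It is therefore natural to allow $k$ positive products, in places that may change along the way, and to ask how large $k$ must be before a short cut appears.

We find that $k$ may have to be nearly as large as it can be. For each integer $r\ge2$ and each $\theta<1-1/r$ there are $m\times n$ games, $m\le n\le rm$, with a unique Nash equilibrium, in which every path to it from the origin that misses at most $\theta m$ labels has $2^{\Omega(m)}$ segments (Theorem 2). For square games, and for (1) with $M>0$, we obtain the same for $\theta<1/3$ (Theorems 2 and 3). These bounds are unconditional. They concern all paths, so they apply whatever rule, random device or outside computation selects the steps. The steps may be block pivots, or straight moves across faces.

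One construction (Theorem 1) gives all of these results. It enlarges any non-degenerate problem by a constant factor and keeps its equilibrium points. In the enlarged problem, a path that misses no more than the stated fraction of the labels must follow one of Lemke's paths in the original. The new complementarity conditions compute an error-correcting code of the current basis. New linear inequalities then force one appreciable violation of the old conditions to cause many violations of the new ones. These inequalities all carry the label $s$ and are strict along Lemke's paths, so they create no equilibrium points.

The closest earlier results concern $k=1$. Exponentially long paths were found by Murty [15] for Lemke's algorithm, by Morris [14] for labelled polytopes, and by Savani and von Stengel [17, 18] for games. The last three papers allow any choice of the one missing label. Goldberg, Papadimitriou and Savani [6] proved that finding the end of a Lemke–Howson path is PSPACE-complete, and Theorem 4 extends this to the ranges of $k$ above. The idea of keeping several encoded copies of a state, and changing one copy at a time, comes from work on approximate reconfiguration [7, 10]. Other borrowed devices are credited where they are used.

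## B. Proofs of the Lower Bounds

We work with non-empty bounded sets

$$P=\{x\in R^d: f_j(x)\ge0,\ j=1,\dots,N\}, \tag{2}$$

where the *constraints* $f_j$ are rational affine functions. We write $e$ for a column of ones, $e_i$ for a unit column, and $J$ for a matrix of ones. Distances are in the maximum norm.

*Def. 1.* $P$ is *labelled* if each constraint carries one of $d$ labels. A point *has* a label if some constraint carrying it vanishes there, and otherwise *misses* it. An *equilibrium point* has every label. $P$ is *paired* if each label is carried by exactly two constraints.

*Def. 2.* $P$ is *non-degenerate* if at most $d$ constraints vanish at any of its points. The constraints vanishing at a point are then linearly independent.

*Def. 3.* A *$k$-path* is a polygonal path in $P$ no point of which misses more than $k$ labels. Its *length* is its number of segments.

For example, take a sequence of extreme points that miss at most $k$ labels, each obtained from the last by exchanging at most $k'$ vanishing constraints. Joining them in order gives a $(k+k')$-path.

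One label $s$ is fixed throughout, and $P_s$ is the set of points that have all the other labels. Suppose that $P$ is non-degenerate. If $\sigma$ chooses one constraint for each label other than $s$, the set $E_\sigma\subset P$ on which the chosen constraints vanish is empty or is an edge. An equilibrium point lies on one such edge. Any other extreme point in $P_s$ has one label twice, and lies on two. Hence $P_s$ consists of disjoint edge paths and cycles, and the ends of the paths are the equilibrium points. This is Theorem 1 of [11].

Small parameters will be chosen by the following standard fact. It follows from the bounds, in terms of subdeterminants, on Farkas multipliers and on the sensitivity of linear systems [19, Chapter 10].

**Lemma 1.** Given a list of rational affine functions and a rational $\eta>0$, one can compute in polynomial time a rational $\xi>0$ with the following property. If a system of conditions $f\ge0$ or $f=0$, with each $f$ from the list, holds to within $\xi$ at some point, then it has an exact solution within $\eta$ of that point.

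### Adding Variables

It is familiar that a maximum can be expressed by a complementarity condition (see, for example, [13]). We shall need to impose further inequalities at the same time.

*Def. 4.* A *circuit* on $P$ is a sequence of new variables $y_g$, called *gates*. Gate $g$ has two or more *terms* $\ell_{gj}$, which are rational affine functions of $x$ and of earlier gates. The *true values* $y(x)$ are given by $y_g=\max_j\ell_{gj}$. A minimum is formed as the negative of a maximum.

A *side condition* is a rational linear inequality $h(x,y)\ge0$ that holds at $(x,y(x))$ for every $x\in P_s$.

A *relaxed point* is a pair $(x,y)$, with $x\in P$, that satisfies the given side conditions and all the inequalities $y_g\ge\ell_{gj}$. Gate $g$ is *slack* there if $y_g>\max_j\ell_{gj}$.

**Lemma 2.** Let $P$ be non-degenerate, with $P_s$ non-empty. Given a circuit, $c$ side conditions and a rational $\eta>0$, one can construct in polynomial time a non-degenerate labelled polytope $P'$ in the variables $(x,y)$. It has the constraints of $P$, one constraint for each term, and $c+1$ further constraints with label $s$. Each gate has a new label, carried by the constraints of its terms. Moreover:

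(i) The map $(x,y)\mapsto x$ takes $P'_s$ one-to-one onto $P_s$, and the equilibrium points correspond. On $P'_s$, $y$ is within $\eta$ of $y(x)$.

(ii) Every point $X$ of $P'$ is within $\eta$ of a relaxed point $\bar X$ such that $X$ misses the label of every gate that is slack at $\bar X$.

*Proof.* Add the side condition $h_0=\beta-\sum_g(y_g-\ell_{g1})\ge0$, with $\beta$ large enough for it to hold at all true values. Number the new constraints $\nu=1,2,\dots$, and define $P'$ by

$$x\in P;\qquad y_g-\ell_{gj}+\zeta^\nu\ge0;\qquad h_i+\xi+\zeta^\nu\ge0, \tag{3}$$

where $0<\zeta<\xi<1$. The constraint from $h_0$ bounds each $y_g-\ell_{g1}$, so $P'$ is bounded.

A point of $P'$ satisfies the inequalities for a relaxed point to within $2\xi$. For each gate whose label it has, it also satisfies an equation $y_g=\ell_{gj}$ to within $\zeta$. Lemma 1 therefore gives a $\xi$ for which (ii) holds.

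A point of $P'_s$ has $x\in P_s$ and $y_g=\max_j(\ell_{gj}-\zeta^\nu)$. These equations determine $y$ from $x$, and the result is within $\beta'\zeta$ of $y(x)$ for some constant $\beta'$. Each gate enlarges the bounds on values and errors by a factor determined by its coefficients, so $\beta$ and $\beta'$ need only polynomially many digits. Take $\zeta$ so small that $\beta'\zeta\le\eta$ and that the error changes no $h_i$ by as much as $\xi$. Then, for every $x\in P_s$, the point so determined satisfies the last inequalities of (3) strictly. It lies in $P'_s$, and it has label $s$ exactly when $x$ does. This proves (i).

Suppose that the constraints vanishing at some point of $P'$ are linearly dependent. A minimal dependence among their linear parts has integer coefficients of polynomial size, which do not depend on $\zeta$. It involves a new constraint, since $P$ is non-degenerate. Applied to the constant terms, it makes $\zeta$ a root of a non-zero polynomial with rational coefficients of polynomial size. All positive roots of such polynomials exceed a bound with polynomially many digits, and we take $\zeta$ below that bound. ∎

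**Lemma 3.** Let $P$ be non-degenerate, with at least three constraints of label $s$. One can construct in polynomial time a non-degenerate $P^+$ with one more variable, one new label carried by two constraints, and one constraint fewer of label $s$. The projection $P^+\to P$ does not increase the number of missing labels. It takes $P^+_s$ one-to-one onto $P_s$, and the equilibrium points correspond.

*Proof.* Let $f$ and $g$ carry $s$. Multiply $g$ by a constant so large that no extreme point has $f=g>0$. Replace $f\ge0$ and $g\ge0$ by $f-u\ge0$ and $g-u\ge0$, with the new label, and $u\ge0$, with label $s$.

If $u=0$, one more constraint vanishes at $(x,u)$ than at $x$. If $u>0$, at most two more vanish, and two only when $x$ is not an extreme point. So $P^+$ is non-degenerate.

If $x$ misses $s$, then $(x,u)$ misses $s$ or the new label. The new label is present exactly when $u=\min(f,g)$, and then $(x,u)$ has label $s$ exactly when $x$ does. ∎

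As a first application we obtain a long path of the classical kind.

**Lemma 4.** For $n\ge3$ one can construct, in time polynomial in $n$, a paired non-degenerate $P$ of dimension $n$ with exactly two equilibrium points, such that $P_s$ is a path of at least $2^{n-2}$ edges.

*Proof.* Start from $0\le x\le1$, with both constraints labelled $s$. Put $y_0=x$ and

$$y_g=\max(2y_{g-1}-1,\ 1-2y_{g-1}),\qquad g=1,\dots,n-2.$$

The true value of $y_{n-2}$ is alternately $1$ and $0$ at the multiples of $2^{-(n-2)}$. Apply Lemma 2 with $\eta=1/4$, and then Lemma 3. Along the resulting path $x$ is monotone, and $y_{n-2}$ passes $2^{n-2}$ times between values at least $3/4$ and values at most $1/4$. On each edge it is affine, so there are at least that many edges. ∎

### Spreading a Violation

Consider an acyclic network of two-input additions modulo 2. Call a set $F$ of its wires *closed* if an addition with no input in $F$ has its output outside $F$, and an addition with exactly one input in $F$ has its output in $F$. The same two rules then hold for a longer sum formed by successive additions.

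The next lemma is the recursion of Spielman [21]. It uses the following consequence of [2]. There are constants $D_0\ge2$ and $0<\alpha\le1$ such that, for each power of two $K\ge2$, one can construct in polynomial time a bipartite graph with $K$ left nodes of degree $D_0$ and $K/2$ right nodes, in which every set $S$ of at most $\alpha K$ left nodes has at least $\frac34D_0|S|$ neighbours. Counting edges shows that at least $\frac12D_0|S|\ge|S|$ right nodes then have exactly one neighbour in $S$.

**Lemma 5.** For each power of two $K$ one can construct in polynomial time a network with $K$ inputs, $O(K)$ additions and a list of $4K$ output wires, repetitions allowed, such that every closed set containing an input contains at least $\alpha K$ members of the list.

*Proof.* For $K=1$, list the input four times. For $K\ge2$, let $X_K$ take a list of $K$ wires, placed on the left nodes of the graph, to the list of their $K/2$ sums at the right nodes. An empty sum is replaced by any wire.

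Given the inputs $u$, apply the network for $K/2$ to $X_Ku$, and call its $2K$ outputs $v$. The output list is $(u,v,X_{2K}v)$. This step uses at most $3D_0K$ further additions, so the total is $O(K)$.

Let $F$ be closed and contain an input. If it contains at least $\alpha K$ members of $u$ or of $v$, we are done. Otherwise it contains a member of $X_Ku$, and hence, by induction, at least $\alpha K/2$ members of $v$. It then contains at least as many members of $X_{2K}v$. ∎

Now let $P$ be paired and non-degenerate, of dimension $n\ge2$. Write $a_i,b_i$ for the constraints with label $i\ne s$. By Lemma 1, choose $\tau>0$ so that

$$\text{constraints that are all}\le\tau\text{ at a point of }P\text{ vanish together at some point of }P. \tag{4}$$

**Lemma 6.** Fix $0<\varepsilon<1$. One can construct in polynomial time a circuit on $P$ with $O(n)$ two-term gates and $O(n)$ side conditions. Among its gates are $R=O(n)$ *blocks* $p=(p_\omega)_{\omega\in\Omega}$, where $\Omega$ is a finite set depending only on $\varepsilon$. The blocks are non-negative at every relaxed point, and:

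(i) At the true values for $x\in P_s$, every block has at most one positive component.

(ii) At a relaxed point with $a_i>\tau/2$ and $b_i>\tau/2$ for some $i\ne s$, at least $(1-\varepsilon)R$ blocks have two or more positive components.

*Proof.* We first record which of $a_i,b_i$ is the larger. This is done in $t=\lceil4/\varepsilon\rceil$ copies with shifted thresholds, a device used in [3]. Put $\delta=\tau/(2t)$. For $\rho=1,\dots,t$, let the circuit compute

$$\Delta_i^\rho=a_i-b_i-\rho\delta,\qquad \mu^\rho=\min_{i\ne s}|\Delta_i^\rho|,\qquad u_i^\rho=\min\bigl(\mu^\rho,\max(\Delta_i^\rho,0)\bigr). \tag{5}$$

The true value of $u_i^\rho$ is $\mu^\rho$ if $\Delta_i^\rho>0$, and is $0$ otherwise.

Let $x\in P_s$. At most one $i\neq s$ has $|a_i-b_i|\le\tau$. Otherwise $n+1$ constraints would be at most $\tau$, contrary to (4) and non-degeneracy. For every other $i$ we have $|\Delta_i^\rho|\ge\tau/2\ge\delta$. For the exceptional $i$, if there is one, we have $|\Delta_i^\rho|+|\Delta_i^{\rho'}|\ge\delta$ when $\rho\ne\rho'$. Hence the true values satisfy

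$$\mu^\rho+\mu^{\rho'}\ge\delta\qquad(\rho\ne\rho'). \tag{6}$$

Choose $\Lambda$ so that $\Lambda\delta$ bounds all $a_i$ and $b_i$ on $P$. For all $i\ne s$ and $\rho\ne\rho'$, impose $0\le u_i^\rho\le\mu^\rho$ and

$$a_i\le\frac\tau2+\Lambda\bigl(u_i^\rho+u_i^{\rho'}\bigr),\qquad b_i\le\frac\tau2+\Lambda\bigl(\mu^\rho-u_i^\rho+\mu^{\rho'}-u_i^{\rho'}\bigr). \tag{7}$$

These are side conditions. Indeed, if $x\in P_s$ and $a_i>\tau/2$, then $b_i=0$ and $u_i^\rho=\mu^\rho$ for every $\rho$, so (6) applies. If $b_i>\tau/2$, every $u_i^\rho$ is $0$, and (6) applies again.

Now treat each copy separately, dropping the index $\rho$. Let $K$ be the least power of four with $K\ge n-1$. Feed all the $u_i$, repeated as necessary, into the network of Lemma 5. Represent an addition with inputs $u,u'$ by the gate $v=\max(u-u',u'-u)$ and two side conditions, so that relaxed points satisfy

$$|u-u'|\le v\le\min(u+u',\ 2\mu-u-u'). \tag{8}$$

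These are the parity inequalities of linear programming decoding [4], scaled by $\mu$. All true wire values lie in $\{0,\mu\}$, and they satisfy (8).

At a relaxed point, (8) keeps every wire in $[0,\mu]$. Call a wire *mixed* if it lies strictly between $0$ and $\mu$. By (8), $u'=0$ forces $v=u$, and $u'=\mu$ forces $v=\mu-u$. The same holds with $u$ and $u'$ interchanged. So the mixed wires form a closed set.

Next, as in [1], we group the outputs by means of an expander. Take a $D$-regular graph on the $4K$ output positions such that, for each set of at least $\alpha K$ positions, all but a fraction $\varepsilon/2$ of the nodes have a neighbour in the set. By the expander mixing lemma, a fixed power of the Margulis graph will do [8], and $D$ depends only on $\varepsilon$.

Put $\Omega=\{0,1\}^D$. For a node whose neighbours carry the wires $v_1,\dots,v_D$, form the block

$$p_\omega=\max\Bigl(0,\ \mu-\sum_{l:\,\omega_l=0}v_l-\sum_{l:\,\omega_l=1}(\mu-v_l)\Bigr),$$

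and impose, for each $l$,

$$\sum_{\omega:\,\omega_l=1}p_\omega\ge v_l,\qquad \sum_{\omega:\,\omega_l=0}p_\omega\ge\mu-v_l. \tag{9}$$

At the true values, one component of the block equals $\mu$ and the rest are $0$. Thus (9) consists of side conditions, and (i) holds. Over all copies there are $R=4Kt$ blocks.

Finally, let $a_i,b_i>\tau/2$ at a relaxed point. By (7), at most one copy has $u_i=0$, and at most one has $u_i=\mu$. In each remaining copy an input is mixed, so at least $\alpha K$ outputs are mixed. All but a fraction $\varepsilon/2$ of the blocks of that copy therefore involve a mixed wire. By (9), each such block has two positive components. Since $(1-2/t)(1-\varepsilon/2)\ge1-\varepsilon$, this proves (ii). ∎

One more lemma will let us economize on side conditions. Its argument is that of Gabizon and Raz [5].

**Lemma 7.** Let $1\le c\le G$, let $\lambda=G^{2G}+1$, and let $H$ be the $c\times G$ matrix with $H_{ij}=\lambda^{ij}$. Then $H$ is one-to-one on every subspace spanned by at most $c$ columns of zeros and ones.

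*Proof.* Let the $k\le c$ columns of $V$ be a zero-one basis of the subspace, and let $H'$ consist of the first $k$ rows of $H$. Regard $\det(H'V)$ as a polynomial in $\lambda$. Its coefficients are integers whose absolute values sum to at most $k!\,G^k\le G^{2G}$. It suffices to show that the polynomial is not zero, for then the given $\lambda$ is too large to be a root.

By invertible column operations, arrange that the last non-zero entries of the columns of $V$ lie in rows $j_1<\dots<j_k$. Entry $(i,l)$ of $H'V$ then has degree $ij_l$. By the rearrangement inequality, the diagonal gives the only term of highest degree in the determinant. ∎

We can now give the main construction.

**Theorem 1.** Fix $\theta>0$, and suppose either (Case I) that $\theta<1-1/r$ for a fixed integer $r\ge2$, or (Case II) that $\theta<1/3$. There is a constant $C_0$ with the following property.

Let $P$ be paired and non-degenerate, of dimension $n\ge2$, with an equilibrium point, and let $d\ge C_0n$. In time polynomial in $d$ and the size of $P$, one can construct a non-degenerate labelled polytope $P'$ of dimension $d$, with a coordinate projection $\pi:P'\to P$, such that:

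(a) In Case I, every label is carried by at least two constraints, the label $s$ by at most $d$, and each other label by at most $r$. In Case II, $P'$ is paired.

(b) $\pi$ takes $P'_s$ one-to-one onto $P_s$, and the equilibrium points correspond.

(c) If a $\theta d$-path of length $L$ joins two distinct equilibrium points of $P'$, then their images are the two ends of one path of $P_s$, and that path has at most $nL$ edges.

*Proof.* In Case II put $r=2$. Let $\theta_0$ be $1-1/r$ in Case I and $1/3$ in Case II. Fix $\varepsilon>0$ with $(1-\varepsilon)\theta_0>\theta$, and start from the circuit of Lemma 6. Constants in $O(n)$ may depend on $\varepsilon$ and $r$, but not on $d$.

*The tests.* A *type* consists of a block $p$ and a map $\varphi:\Omega\to\{1,\dots,r\}$. There are $W=Rr^{|\Omega|}=O(n)$ types. For each type add $T$ identical *test gates*, with the $r$ terms

$$\ell_j=-\sum_{\omega:\,\varphi(\omega)\ne j}p_\omega,\qquad j=1,\dots,r. \tag{10}$$

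The number $T$ is chosen below. Let $y$ now denote the column of these $G=TW$ gates, and put $c=(1-1/r)G$, which is an integer.

By Lemma 6(i), the true value of $y$ is $0$ for $x\in P_s$. We may therefore impose $Hy=0$, with $H$ as in Lemma 7. This takes only $c+1$ side conditions, namely $Hy\ge0$ and $-e^THy\ge0$.

We claim that, at a relaxed point with $a_i,b_i>\tau/2$ for some $i\ne s$,

$$\text{at least }(1-\varepsilon)c-W\text{ test gates are slack.} \tag{11}$$

Let $S$ be the set of slack test gates, and let $\hat y_g$ be the largest term of gate $g$. If $|S|>c-W$, there is nothing to prove. Otherwise, note that $\hat y$ is constant on each type and that $y-\hat y$ has support $S$. So $y$ lies in a subspace spanned by at most $W+|S|\le c$ zero-one columns, and Lemma 7 gives $y=0$. Hence $S=\{g:\hat y_g<0\}$.

If $p_\omega$ and $p_{\omega'}$ are two positive components of a block, all the terms (10) are negative whenever $\varphi(\omega)\ne\varphi(\omega')$. This holds for a fraction $1-1/r$ of the maps $\varphi$. By Lemma 6(ii), $|S|\ge(1-\varepsilon)c$, which proves (11).

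*The polytope.* Choose $\eta$ so that moving a distance $\eta$ changes no $a_i$ or $b_i$ by more than $\tau/2$. In Case I, obtain $P'$ from Lemma 2.

In Case II, first replace the side conditions $h_1\ge0,h_2\ge0,\dots$ by the gates

$$v_2=\min(h_1,h_2),\qquad v_3=\min(v_2,h_3),\qquad\dots$$

and the single side condition that the last of them be non-negative. At a relaxed point the last gate is at most every $h_j$. So the former side conditions still hold, and (11) remains true. Apply Lemma 2. The label $s$ is now carried by four constraints, and two applications of Lemma 3 give a paired $P'$.

In either case, take $T$ as large as possible subject to the final dimension being at most $d$. Make up the difference, which is $O(n)$, by including idle gates $\max(0,-1)$ in the circuit. Then $d=G+O(n)$ in Case I, and $d=G+c+O(n)=3c+O(n)$ in Case II. In both cases $c=\theta_0d-O(n)$. For $C_0$ large enough it follows that

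$$(1-\varepsilon)c-W>\theta d, \tag{12}$$

and that in Case I the $c+O(n)$ constraints of label $s$ number at most $d$. This gives (a), and Lemmas 2 and 3 give (b).

*The paths.* Suppose that a point of $P'$ has $a_i,b_i>\tau$ for some $i\ne s$. By Lemma 2(ii), Lemma 3, (11) and (12), it misses more than $\theta d$ labels. Hence the image of a $\theta d$-path satisfies

$$\min(a_i,b_i)\le\tau\qquad\text{for all }i\ne s. \tag{13}$$

On a segment, each difference $a_i-b_i$ changes sign at most once. The image can therefore be cut into at most $nL$ closed pieces, on each of which one choice $\sigma$ selects a smallest member of every pair $a_i,b_i$.

By (13) and (4), each of these choices defines an edge $E_\sigma$ of $P_s$. If $\sigma$ and $\sigma'$ belong to consecutive pieces, all the constraints chosen by either are at most $\tau$ at the common point. So $E_\sigma$ meets $E_{\sigma'}$, again by (4). The first and last edges contain the images of the two equilibrium points, since the smaller member of each pair is zero there.

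These images are distinct, by (b), and at most $nL$ edges of $P_s$ connect them. This proves (c). ∎

### Games and Positive Matrices

Let $A,B>0$ be the payoff matrices of an $m\times n$ game in which both players maximize. Its *best-response polytope* is

$$\Pi=\{x\ge0:B^Tx\le e\}\times\{y\ge0:Ay\le e\}. \tag{14}$$

It is paired. The label of row $i$ is carried by $x_i$ and $(e-Ay)_i$, and the label of column $j$ by $y_j$ and $(e-B^Tx)_j$. Its equilibrium points are the origin and, up to scaling, the Nash equilibria. The Lemke–Howson algorithm follows $\Pi_s$ from the origin. We call the game non-degenerate if $\Pi$ is.

Conversely, let $P$ be a non-degenerate labelled polytope with an equilibrium point $o$. Take the constraints that vanish at $o$ as coordinates, and scale the others to equal $1$ at $o$. Then

$$P=\{x\ge0:Cx\le e\}, \tag{15}$$

where $x_i$ carries label $i$. Since $P$ is bounded, $Cx$ has a positive component for every non-zero $x\ge0$. The next two lemmas restate known correspondences; the first is the unit vector game of [18].

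**Lemma 8.** Suppose that each label in (15) is carried by at least two constraints. One can construct in polynomial time a non-degenerate $d\times(N-d)$ game and a map $\Pi\to P$ that takes segments to segments and does not increase the number of missing labels. It takes the origin to $o$, and is a bijection on equilibrium points.

*Proof.* First disregard positivity. Put $B=C^T$. Put $A_{ij}=1$ if row $j$ of $C$ carries label $i$, and $A_{ij}=0$ otherwise. The first factor in (14) is $P$, and the second is a product of simplices, so $\Pi$ is non-degenerate. The map is $(x,y)\mapsto x$.

Suppose that $(x,y)$ has the label of row $i$ and the labels of all columns $j$ with $A_{ij}=1$. Either $x_i=0$, or $(Ay)_i=1$. In the second case some such $j$ has $y_j>0$, and hence $(Cx)_j=1$. So $x$ has label $i$ in $P$. These groups of labels are disjoint for different $i$, so $x$ misses no more labels than $(x,y)$.

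At an equilibrium point $x$ of $P$, exactly one constraint of each label vanishes. There is then exactly one equilibrium point $(x,y)$: it has $y_j=1$ where $(Cx)_j=1$, and $y_j=0$ elsewhere.

Finally, add a large $\kappa$ to all payoffs. The map $x\mapsto x/(1+\kappa e^Tx)$ takes (15) one-to-one onto $\{x\ge0:(C+\kappa J)x\le e\}$. It preserves segments and the vanishing of each constraint. The same applies to the second factor. ∎

For $M>0$ of order $d$, let

$$Z=\{z\ge0:\ w=Mz-e\ge0\}. \tag{16}$$

This is the set treated in the Corollary to Theorem 2 of [11], and its rays lie on the coordinate axes. We apply Defs. 1–3 to it, with $z_i$ and $w_i$ carrying label $i$. The number of missing labels is then the number of positive summands in $z^Tw$.

**Lemma 9.** Let (15) be paired, and let $M=\kappa J-C$, where $\kappa$ exceeds every entry of $C$. Then $Z$ is non-degenerate, and its equilibrium points correspond to those of $P$ other than $o$. For $k\ge1$, a $k$-path of length $L$ from a ray of $Z$ to an equilibrium point gives a $k$-path of length $L+1$ from $o$ to the corresponding point of $P$.

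*Proof.* For $z\in Z$ we have $\kappa e^Tz-1\ge\max_j(Cz)_j>0$. Put $x=z/(\kappa e^Tz-1)$. Then $e-Cx=w/(\kappa e^Tz-1)$. This is a projective bijection of $Z$ onto $\{x\in P:\kappa e^Tx>1\}$, and it preserves the vanishing of each constraint.

On the rest of $P$ we have $Cx<e$, so $o$ is the only equilibrium point there. A point on a ray goes to a point on a coordinate axis, and the segment from $o$ to that point misses at most one label. ∎

**Theorem 2.** Fix an integer $r\ge2$ and $0<\theta<1-1/r$. There is a $\gamma>0$ such that, for all large $m$, one can construct in polynomial time a non-degenerate $m\times n$ game, $m\le n\le rm$, with exactly one Nash equilibrium, in which every $\theta m$-path from the origin to that equilibrium has length at least $2^{\gamma m}$. If $\theta<1/3$, one may take $n=m$.

*Proof.* Take the polytope of Lemma 4 in dimension $n_0=\lfloor m/C_0\rfloor$. Apply Theorem 1 with $d=m$, using Case II for a square game, and then apply Lemma 8. The number of columns is as stated by (a), and the Nash equilibrium is unique by (b). By (c), every such path has length at least $2^{n_0-2}/n_0$. ∎

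**Theorem 3.** Fix $0<\theta<1/3$. There is a $\gamma>0$ such that, for all large $n$, one can construct in polynomial time a matrix $M>0$ of order $n$ for which the set $Z$ of (16) is non-degenerate and has exactly one equilibrium point, and every $\theta n$-path from a ray of $Z$ to that point has length at least $2^{\gamma n}$.

*Proof.* Argue as for Theorem 2, using Case II and Lemma 9. ∎

The bound also covers Lemke's scheme with an artificial variable. Divide row $j$ of (16) by $M_{js}$. This gives a system (1) with $M>0$, $q>0$, and column $s$ of $M$ equal to $e$. A non-negative solution of $Mz+z_0e-w=q$ then gives the point $z+z_0e_s$ of $Z$, with at most one more positive product. The initial ray $z=0$ goes to a ray of $Z$.

**Theorem 4.** Each of the following search problems can be solved in polynomial space and is PSPACE-hard.

(i) For fixed $0<\theta<1$: given a non-degenerate $m\times n$ game with $1/\theta\le m\le n$, find a Nash equilibrium joined to the origin by a $\theta m$-path. If $\theta<1/3$, the game may be required to be square.

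(ii) For fixed $0<\theta<1/3$: given $M>0$ of order $n\ge1/\theta$ with $Z$ non-degenerate, find an equilibrium point joined to a ray of $Z$ by a $\theta n$-path.

*Proof.* Following Lemke's path solves either problem in polynomial space.

By [6], it is PSPACE-hard, given a bimatrix game, to compute an equilibrium returned by the Lemke–Howson algorithm. Ties in that algorithm are broken lexicographically. This amounts to perturbing the right-hand sides in (14) by powers of a small rational of polynomial size. The perturbed polytope $P$ is paired and non-degenerate, and the other end of the path of $P_s$ from the origin determines the output.

Apply Theorem 1 to $P$. Then apply Lemma 8 or Lemma 9, taking for $o$ the equilibrium point above the origin. By (c), a solution of the resulting problem maps to the other end of that path. ∎

## C. Discussion

Kalai and Kleitman [9] proved that any two extreme points of a $d$-dimensional polyhedron with $N$ facets are joined by at most $N^{2+\log_2d}$ edges. In a non-degenerate $m\times n$ game, an extreme point of the second factor of (14) has $n$ distinct labels. So no extreme point of $\Pi$ misses more than $m$ labels, and every edge path is an $(m+1)$-path. The games of Theorem 2 thus have $(m+1)$-paths of $m^{O(\log m)}$ edges to their equilibrium. Yet, for $r$ large, every edge path to it of subexponential length meets an extreme point that misses more than $0.99m$ labels.

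Theorem 1 also shows that the added freedom need not make more equilibria accessible. Apply it to the unit cube, with opposite facets paired. The result is a game with $2^{\Omega(m)}$ Nash equilibria, exactly one of which is joined to the origin by a $\theta m$-path. For one missing label, an example of inaccessible equilibria appears in [20].

The reconfiguration results [7, 10] use probabilistically checkable proofs and enlarge the problem polynomially. Here the linear inequalities can never be violated, so a failure of complementarity behaves like an erasure rather than an error. This is why a code suffices, why the enlargement is linear, and why the exponent in Theorem 2 has the largest possible order.

The bounds have definite limits. They concern paths that stay in the polyhedron and begin at the usual starting points. They say nothing about support enumeration, interior methods, or arbitrary covering vectors. Indeed, if $M>0$ and $z^*\neq0$ solves (1), the covering vector $Mz^*$ leads from the initial ray to $z^*$ along one segment. Our data have polynomially many digits, but the margins are exponentially small, so nothing is claimed for randomly perturbed games. Nor do we treat non-negative definite $M$.

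We have also not determined the exact fraction in the square cases. An extreme point of (16) has at most $n/2$ positive products, so the constant in Theorem 3 cannot be raised beyond $1/2$. The range between $1/3$ and $1/2$ remains open. When the label $s$ may be carried by many constraints, however, the fraction is known exactly, and the change in behaviour there is abrupt.

**Theorem 5.** Fix $r\ge2$ and $0<\varepsilon<1/r$. Consider non-degenerate labelled polytopes of dimension $d\ge3$, with $N$ constraints, in which no label other than $s$ is carried by more than $r$ constraints.

(i) In each of them, the two ends of any path of $P_s$ are joined by a $((1-1/r+\varepsilon)d+1)$-path of length at most $2/\varepsilon$. They are also joined by such a path made of at most $(2/\varepsilon)N^{2+\log_2d}$ edges.

(ii) For all large $d$ there is one with $N\le(r+1)d$ and exactly two equilibrium points, in which every $(1-1/r-\varepsilon)d$-path between them has length $2^{\Omega(d)}$.

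*Proof.* Part (ii) follows from Lemma 4 and Case I of Theorem 1.

For (i) we use Plotkin's counting argument [16]. Call two edges $E_\sigma,E_{\sigma'}$ of the path *near* if $\sigma$ and $\sigma'$ agree on at least $(1/r-\varepsilon)(d-1)$ labels. Consecutive edges are near. Take a shortest chain of near edges from the first edge to the last. Of its first, third, fifth, … members, no two are near.

Suppose that there are $t$ of these. At each label other than $s$, at least $t^2/r$ ordered pairs of them agree, counting each edge with itself. Averaging over the labels gives

$$t^2/r\le t+t^2(1/r-\varepsilon),$$

so $t\le1/\varepsilon$. The chain therefore has at most $2/\varepsilon$ members.

If it has only one, that edge is the required path. Otherwise choose an extreme point on each member, beginning and ending with the two equilibrium points. Successive points lie in a common face on which at least $(1/r-\varepsilon)(d-1)$ labels are present. Join them within that face, either by a segment or by an edge path given by [9]. ∎
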